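# Finding Planted Motifs with the Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler of Lawrence *et al* [LAB+93] is the standard Markov chain for motif finding, but we know of no earlier proof that it finds a motif in polynomial time. We give one, for a motif of width $w$ planted once in each of $n$ uniformly random sequences with $L$ candidate positions, where $w^2\le n\le L^{o(1)}$. We assume that the motif is aperiodic, that its letter probabilities are bounded below, and that the total pseudocount lies between $1$ and $O(w/\ln L)$. If the motif has information content at least $(1+\epsilon)\ln L$, then with high probability one of polynomially many short runs from uniformly random starts reaches the planted alignment exactly. Below $(1-\epsilon)\ln L$, no algorithm can do this.

We also determine the time taken by a single run, for long motifs ($w\ge\ln^{100}L$ and $n\ge w^3$), disjoint candidate windows, a start drawn from the prior, and a pseudocount that is a large enough multiple of $w/\ln L$. It is $L^{\kappa+o(1)}$ for an explicit $\kappa$, which is the cost of forming a critical nucleus of true sites.

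## 1 Introduction

### 1.1 Planted Motifs

Fix an alphabet of $q\ge2$ letters. A *profile* $\theta=(\theta_1,\dots,\theta_w)$ is a list of distributions on the alphabet, which we also view as a product distribution on words of length $w$. The *weight* of a word $v$ and the *information content* of the profile are
$$W_\theta(v)=\prod_j q\,\theta_j(v_j),\qquad I(\theta)=\sum_{j,a}\theta_j(a)\ln\big(q\,\theta_j(a)\big).$$

The input consists of $n$ sequences, each with $L$ candidate *windows* of length $w$. Usually the windows are *sliding*, so each sequence has length $L+w-1$. Following [WR13], we also consider *disjoint* windows, so that each sequence has length $Lw$.

In sequence $i$, the window at an unknown position $z_i$ is the *site*. It holds a word $m_i$ drawn from an unknown profile $\mu$, the *motif*. All other letters are uniform, and all these draws are independent. An *alignment* is a choice $x\in[L]^n$ of one window per sequence. The goal is to reach the alignment $z$.

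### 1.2 The Gibbs Sampler

Let $u$ be the uniform profile, and let $e(v)$ be the profile concentrated on the word $v$. The sampler has one parameter, the total *pseudocount* $B$. From an alignment with words $v_1,\dots,v_n$:

1. Choose a sequence $i$ uniformly, and form the profile $\theta=\big(\sum_{k\ne i}e(v_k)+Bu\big)/(n-1+B)$.
2. Choose a new window in sequence $i$, with probability proportional to its weight under $\theta$.

In practice one runs the chain from many random starts and keeps the best alignment seen.

### 1.3 Prior Work

The sampler is due to Lawrence *et al* [LAB+93], and Liu [Liu94] explained it as a collapsed Gibbs sampler for a Bayesian posterior. Peikert [Pei04] asked for rigorous guarantees on both the running time and the output of such methods. He proved rapid mixing for a Metropolis chain whose stationary probabilities are within a polynomial factor of uniform. His guarantee on the output needs a hypothesis on how many alignments have each score, and he suggested assuming a random background as another route. We take that route.

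Woodard and Rosenthal [WR13] analyzed a variant of the sampler with disjoint windows. They proved exponentially slow mixing when the data contain several long exact motifs, and rapid mixing when $w=1$. Jonasson [Jon26] gives sharp mixing times for mean-field Gibbs samplers of fixed dimension. These results do not say whether a motif is found, and here the dimension must grow at least like $\ln L$.

Other motif-finding algorithms do have guarantees [LMW02, FF10], and we do not claim that the sampler is the fastest method. However, a natural Markov chain can fail on planted instances that are easy for other algorithms [CMZ22], so the sampler needs its own analysis.

### 1.4 Our Approach

We bound the time to hit $z$, not the mixing time. Both of our theorems assume $n\le L^{o(1)}$ and that the entries of $\mu$ are bounded below.

**Polynomial time.** Suppose that $\mu$ is aperiodic, $n\ge w^2$, $1\le B=O(w/\ln L)$, and $I(\mu)\ge(1+\epsilon)\ln L$. Theorem 1 says that a run of $n^2$ steps from a uniform start visits $z$ with probability $L^{-O(1)}$. The value $\ln L$ is the classical information requirement of [SSGE86], and it cannot be lowered (Proposition 2). The theorem covers sliding windows, and it covers widths far too large for enumerating all $q^w$ words.

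**The exact exponent.** Suppose that the windows are disjoint, $w\ge\ln^{100}L$, $n\ge w^3$, and the chain starts from its prior. Let two sites agree in a fraction $1/q+(1-1/q)\rho$ of their letters, and let $B=(q-1)w/(2\tau\ln L)$, where $\rho,\tau\in(0,1)$ are fixed. Theorem 2 says that a single run reaches $z$ after $L^{\kappa+o(1)}$ steps, where
$$\kappa=\max_{y\ge0}F(y),\qquad F(y)=y-\tau\rho\,y(y-1)+\tau(1-\rho)\{y\}(1-\{y\}),\tag{1}$$
and $\{y\}$ is the fractional part. Thus $\kappa$ is within $1/4$ of $(1+\tau\rho)^2/(4\tau\rho)$. In the same setting, the customary choice $B=\sqrt n$ makes the time superpolynomial.

Both results come from one picture. While the profile has less than $\ln L$ nats of information, a sampled background window looks like a fresh word drawn from the profile. The columns then drift like neutral Moran processes (see [KZ09]). For Theorem 1, we steer this drift toward $\mu$ at a relative entropy cost of $O(\ln L)$.

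In Theorem 2, holding $k$ sites in the alignment costs a factor $L^{-k}$, while each pair of them earns a factor $L^{2\tau\rho}$. The chain therefore waits for a nucleus of about $1/(2\tau\rho)$ sites, as in the theory of metastability [BH15]. We bound the wait using canonical paths [Sin92] over an energy barrier [HS88], drawn in the space of profiles.

## 2 The Details

### 2.1 Background

**Basic definitions.** Put $\ell=\ln L$ and let $L\to\infty$. Throughout, $w\le n\le L^{o(1)}$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. "Whp" means with probability $1-o(1)$. A quantity is *negligible* if it is $O(L^{-c})$; it stays negligible when multiplied by a fixed power of $n$.

A window is *background* if it is disjoint from the site of its sequence, and *partial* if it overlaps the site without being the site. We use the same symbol for a window and its word. The *score* of $v$ is $s_\theta(v)=\ln W_\theta(v)$. We put $\theta^b=(1-b)u+b\mu$ and $s_b=s_{\theta^b}$.

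Profiles are $w\times q$ arrays. We write $g\cdot h$ for the ordinary dot product, $\langle g,h\rangle=q\,g\cdot h$, and $|h|^2=\langle h,h\rangle$. Put $\hat v=e(v)-u$ and $\hat\mu=\mu-u$, so that $|\hat v|^2=(q-1)w$.

**Concentration.** Besides the inequalities of Hoeffding, Bernstein and Azuma, we use two others.

- A martingale starting at $0$ with increments at most $R$ in absolute value reaches distance $y$ from $0$, while its total conditional variance is at most $V$, with probability at most $2\exp(-y^2/(2V+Ry))$ [Fre75].
- A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [MA17].

Suppose that the entries of $\mu$ are bounded below. Then $\partial_b s_b(v)$ is a sum of $w$ independent bounded terms, and it is $O(w)$-Lipschitz in $b$. Hoeffding's inequality on a grid gives, whp and for all $b\in[0,1]$,
$$\partial_bs_b(v)-\mathbb E\,\partial_bs_b(v)=\begin{cases}O(\sqrt{w\ln n})&\text{for all sites and partial windows,}\\ O(\sqrt{w\ell})&\text{for all windows.}\end{cases}\tag{2}$$

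### 2.2 The Background Imitates the Profile

Fix $\alpha\in(0,1)$, and call $\theta$ *diffuse* if $I(\theta)\le(1-\alpha)\ell$. We need a form of the soft-covering principle [Wyn75, CD18] that holds for all profiles at once, because the chain's profile depends on the data.

**Proposition 1.** *There is a constant $\delta>0$, depending on $\alpha$ and $q$, with the following properties.*

*(a) If $\theta$ is diffuse, then $\Pr_{v\sim\theta}[W_\theta(v)>L^{1-2\delta}]\le L^{-3\delta}$. Hence the expected number of background windows of such weight in one sequence is at most $L^{-\delta}$.*

*(b) Whp, for every diffuse $\theta$, every sequence, and every set $E$ of words defined by at most three coordinates,*
$$\frac1L\sum_{\text{background }v\in E}\min\{W_\theta(v),L^{1-\delta}\}=\theta(E)+O(L^{-\delta/4}).$$

*Proof.* For $g\in[0,q]$ and $y\in(0,1]$ we have $g^{1+y}\le g+yg\ln g+Cy^2(g\ln g-g+1)$. Take $g=q\theta_j(a)$, average over $a$, and multiply over $j$. This gives
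$$\mathbb E_{v\sim\theta}W_\theta(v)^y\le\exp\big((y+Cy^2)I(\theta)\big).$$
With $y=\alpha/4C$, Markov's inequality gives $\Pr_{v\sim\theta}[W_\theta(v)>L^{1-\alpha/2}]\le L^{-y\alpha/4}$. This proves the first claim of (a) for small $\delta$. The second follows because $W_\theta$ is the density of $\theta$ with respect to $u$.

For (b), fix any profile, and split the background windows into at most $w$ classes of disjoint windows. Within a class the terms are independent, and both the terms and their second moments are at most $L^{1-\delta}$. By Bernstein's inequality, the left side is within $L^{-\delta/4}$ of its mean except with probability $\exp(-L^{\delta/3})$.

A grid of profiles of mesh $q^{-w}L^{-2}$ has $\exp(L^{o(1)})$ points, and rounding to it changes each weight by $O(w/L^2)$. So the estimate holds for all profiles at once. For diffuse $\theta$, part (a) shows that the mean is $\theta(E)+O(L^{-3\delta}+w/L)$. □

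The same estimate shows that $\ln L$ nats are necessary.

**Proposition 2.** *Let the $z_i$ be independent and uniform, let $I(\mu)\le(1-\epsilon)\ell$ for a fixed $\epsilon>0$, and let $n\to\infty$. Then any list of $L^{O(1)}$ alignments computed from the data and $\mu$ contains $z$ with probability $o(1)$.*

*Proof.* Take $\alpha=\epsilon$. Given $z_i$, sequence $i$ has density $W_\mu(m_i)$ with respect to a uniform sequence. So any guess of $z_i$ is correct with probability at most $L^{1-2\delta}/L+L^{-3\delta}$. The sequences are independent, so any guess of $z$ is correct with probability at most $(2L^{-2\delta})^n$. □

### 2.3 Polynomial Time Above the Threshold

Set $\mu_j=u_1$ for $j\notin[w]$. In this section we assume that, for a constant $\gamma>0$,
$$\mu_j(a)\ge\gamma\ \text{ for all }j,a,\qquad\sum_{j=1}^w|\mu_j-\mu_{j+d}|^2\ge\gamma w\ \text{ for all integers }d\ne0.\tag{3}$$
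The second condition is what we mean by *aperiodic*. With $d=w$, it gives $I(\mu)=\Theta(w)$.

**Theorem 1.** *Fix $q,\gamma,\epsilon,B_0$. Let the windows be sliding or disjoint. Assume (3) and*
$$I(\mu)\ge(1+\epsilon)\ell,\qquad w^2\le n\le L^{o(1)},\qquad1\le B\le B_0w/\ell.$$
*Then whp over the data, the sampler started from a uniformly random alignment visits $z$ within $n^2$ steps with probability at least $L^{-C}$, where $C=C(q,\gamma,\epsilon,B_0)$. Hence one of $L^{C+1}$ independent runs visits $z$ whp.*

*Proof.* We first study the scores along the segment from $u$ to $\mu$. We then define a guided chain, which knows $\mu$, and show that it follows this segment to $z$ with probability at least $1/2$. Finally we compare it with the sampler. Note that $w\ge c\ell$, so $\ln n=o(w)$.

**Step 1: the segment.** Let $A(b)=\mathbb E\,s_b(m_i)$. This function is concave and increasing, and $bI(\mu)\le A(b)\le Cbw$. Since $\mathbb E_{v\sim u}s_b(v)\le0$, we also have $I(\theta^b)\le bA(b)$.

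Choose $\alpha$ with $(1+\alpha)^2/(1+\epsilon)\le1-2\alpha$, and define $b^*$ by $A(b^*)=(1+\alpha)\ell$. Then $b^*=\Theta(\ell/w)$ and $b^*\le(1+\alpha)/(1+\epsilon)<1$. Hence $I(\theta^b)\le(1-2\alpha)\ell$ for $b\le b^*$.

The mean score of the site exceeds that of the window at offset $d$ by
$$\frac1b\sum_{j=1}^w\Big(I(\theta_j^b)-I(\theta^b_{j+d})+\mathrm{KL}(\theta^b_{j+d}\,\|\,\theta_j^b)\Big)\ge cbw.$$
Here the first two terms have a nonnegative sum, and we bound the third by Pinsker's inequality and (3). By (2), every partial window $v$ in sequence $i$ has $s_b(v)\le s_b(m_i)-cbw$. It also has $s_b(v)\le Cbw$.

For background windows, take a union bound over a grid of $b$ of mesh $1/w$. Markov's inequality gives $s_b(v)\le(1+o(1))\ell$ for all $b$, and Proposition 1(a) gives a better bound for $b\le b^*$. Altogether, whp, in every sequence $i$,
$$\begin{aligned}s_b(v)&\le(1-2\delta)\ell+O(1)&&(b\le b^*,\ v\text{ background}),\\ s_b(v)&\le\max\{\ell,s_b(m_i)\}-c\ell&&(b\le b^*,\ v\text{ partial}),\\ s_b(v)&\le s_b(m_i)-c(\ell+bw)&&(b\ge b^*-1/w,\ v\text{ not the site}).\end{aligned}\tag{4}$$
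Also whp, $\langle e(m_i)-\mu,e(m_k)-\mu\rangle=o(w)$ uniformly in $i\ne k$, and each letter occurs in each column of at least $0.9\gamma n$ sites. Fix data with these properties and that of Proposition 1(b).

**Step 2: the guided chain.** Let $\eta>0$ be a small constant, chosen last. The constants in Steps 2–6 do not depend on it. Put $\lambda=1/(\eta^2n)$.

Give each sequence a label $\beta_k$, initially $0$. When sequence $i$ is updated, put $b=\sum_{k\ne i}\beta_k/(n-1+B)$, and write the sampler's profile as $\theta=\theta^b+\xi$. The label $\beta_i$ becomes $(1-\lambda)b+\lambda$ if a background window is chosen, and $1$ otherwise. Let $\sigma$ be the first time at which $\sum_k\beta_k\ge b^*(n-1+B)$.

The guided chain differs from the sampler in one way. Before time $\sigma$, *conditional on choosing a background window*, it reweights the choice in proportion to
$$1+\lambda\sum_j\big(\mu_j(v_j)/\theta_j(v_j)-1\big).\tag{5}$$
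This is positive because $\lambda w=o(1)$.

Let $\phi_{v,b}=e(v)/\theta^b$, dividing entrywise. Let $J(\theta)$ be the sum of $\ln(1/\theta_j(a))$ over all entries below $\gamma'$, where $\gamma'\le\gamma/5$ is a constant fixed in Step 4. Call a state *regular* if, for each choice of $i$ and every window $v$,
$$|\xi|^2,\quad|\phi_{v,b}\cdot\xi|,\quad J(\theta)\quad\text{are all at most}\quad\sqrt\eta\,(\ell+bw).$$
In a regular state, Taylor expansion of the logarithm gives
$$|s_\theta(v)-s_b(v)|\le|\phi_{v,b}\cdot\xi|+C|\xi|^2+J(\theta)\le C\sqrt\eta\,(\ell+bw).$$
If also $b\le b^*$, then $I(\theta)\le I(\theta^b)+Cb\sqrt w\,|\xi|+C|\xi|^2$, so $\theta$ is diffuse for small $\eta$. By (4) and Proposition 1(b), a step from a regular state behaves as follows.

- If $b\ge b^*-1/w$, the site is chosen except with negligible probability.
- If $b\le b^*$, a partial window is chosen with negligible probability. Under a background choice of the sampler, any three letters have joint law $\theta$, up to negligible error.

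Reweighting the product law $\theta$ by (5) changes its mean to $(1-\lambda)\theta+\lambda\mu$. It leaves the mixed second moments of distinct columns of $e(v)-\theta$ equal to zero. So under a guided background choice, the *noise* $f=e(v)-(1-\lambda)\theta-\lambda\mu$ satisfies
$$\mathbb Ef\text{ is negligible},\qquad\operatorname{Var}(\phi\cdot f)\le C|\phi|^2\ \text{ for all }\phi.\tag{6}$$

Let $p_t$ be the probability, given the current state, that step $t$ chooses a non-background window. We *give up*, and stop guiding, as soon as one of the following occurs.

(i) The initial alignment has a non-background window or a letter count below $n/2q$; or a partial window is chosen; or a non-site is chosen from time $\sigma$ on.

(ii) The sum of $(p_t+\lambda)/n$ over the steps before $\sigma$ exceeds $C_1b^*$, for a constant $C_1$ fixed in Step 3.

(iii) The state is not regular.

Unless we give up, $\sigma\le T:=\lceil C_1b^*n/\lambda\rceil+1=\Theta(\eta^2n^2\ell/w)$. Whp every sequence is updated in the next $2n\ln n\le T$ steps, so the chain reaches $z$ by time $2T\le n^2$. Within this time, we give up for reason (i) with probability $o(1)$. In Steps 3–5, all processes are stopped when we give up.

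**Step 3: the labels grow.** Let $\bar\beta$ be the mean label. Before $\sigma$, the average of $b$ over $i$ is at least $\bar\beta-Cb^*B/n\ge\bar\beta-C/n$. For small $\eta$ it follows that
$$\mathbb E\,\Delta\bar\beta\ge\frac{(1-b^*)\max\{p_t,\lambda\}-C/n}{n}\ge\frac{c\,(p_t+\lambda)}n.$$
Since $\bar\beta\le3b^*$ up to time $\sigma$, the sum in (ii) has expectation at most $Cb^*$. With $C_1=100C$, event (ii) has probability at most $1/100$.

**Step 4: few entries become small.** Fix a column $j$ and a letter $a$, and let $H_t$ count the current words with $v_j=a$. Put $\chi_t=\min\{1,p_t+\lambda+B/n\}$ before $\sigma$, and $\chi_t=1$ for the next $n$ steps. Over this period, $\sum_t\chi_t/n\le C$.

The removed word has the letter with probability $H_t/n$. The inserted word has it with probability at least $(1-\chi_t)(H_t+2)/n$, by (6) and because $\lambda\gamma\ge4/n$. By convexity, the change in $1/(H_t+1)$ is at most the sum of the changes that removal and insertion would cause separately. Therefore
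$$\mathbb E\frac1{H_{t+1}+1}\le\frac{1+\chi_t/n}{H_t+1},\qquad\mathbb EH_{t+1}\ge(1-\chi_t/n)H_t.$$

Since $B\ge1$, we have $\theta_j(a)\ge c(H_t+1)/n$ for every choice of $i$. The first inequality makes $(H_t+1)^{-1}\exp(-\sum_{t'<t}\chi_{t'}/n)$ a supermartingale. So over this period,
$$\mathbb E[1/\theta_j(a)]\le C,\qquad\Pr\big[\max_t1/\theta_j(a)\ge y\big]\le C/y.\tag{7}$$
The second makes $H_t/\prod_{t'<t}(1-\chi_{t'}/n)$ a submartingale with bounded increments, starting from at least $n/2q$. By Azuma's maximal inequality, there is a constant $\gamma'$ such that $\theta_j(a)$ falls below $\gamma'$ with probability at most $e^{-cn^2/T}$. By Cauchy–Schwarz and (7),
$$\mathbb E\max_tJ(\theta)\le Cw\,e^{-cw/(\eta^2\ell)}\le C\eta^2\ell.$$
Thus the condition on $J$ fails by time $\sigma+n$ with probability $O(\eta^{3/2})$.

At time $\sigma+n$, whp a uniformly random set of at least $n/2$ sequences has been moved to their sites. From then on, whp all entries exceed $\gamma/5$, and $J=0$.

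**Step 5: the noise stays small.** Write the word of sequence $k$ as $e(v_k)=\theta^{\beta_k}+\zeta_k$. At step $t$ we then have $\xi_t=\sum_{k\ne i}\zeta_k/(n-1+B)$. A background choice sets $\zeta_i=(1-\lambda)\xi_t+f_t$. A site choice sets $\zeta_i=e(m_i)-\mu$, and we put $f_t=0$. We treat the initial values $\zeta_k=\hat v_k$ as $n$ further noise terms, which also satisfy (6). By linearity, $\xi_t=\xi'_t+\xi''_t$, where $\xi'$ comes from the noise terms and $\xi''$ from the terms $e(m_i)-\mu$.

Let $\xi^0$ solve the recursion in which *every* step sets $\zeta^0_i=(1-\lambda)\xi_t^0+f_t$. The recursion for $\xi'$ differs only in that a site choice writes $0$ in place of $(1-\lambda)\xi^0_t$. By induction, each $\zeta^0_k-\zeta'_k$ lies in the convex hull of $0$ and the earlier values of $\xi^0$. Hence $\|\xi'_t\|\le2\max_{t'\le t}\|\xi^0_{t'}\|$ in every seminorm.

We have $\xi^0_t=\sum_{t'<t}G(t,t')f_{t'}$, where $G\ge0$ depends only on the order of updates. Let $r_{t'}$ be the number of steps, up to time $2T$, for which the word chosen at $t'$ stays in place. We claim that
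$$G(t,t')\le C(1+r_{t'}/n)/n.$$
To see this, walk backward from $t$. From each step, jump to the step that produced a uniformly random one of the $n-1$ words in its profile, and stop at an initial word. Then $G(t,t')$ is at most the probability of visiting $t'$. With probability at least $1/2$, a jump either stops the walk or goes back at least $n/3$ steps. So the walk visits $O(1+r_{t'}/n)$ steps on average during the life of the word chosen at $t'$. From each it jumps to $t'$ with probability at most $1/(n-1)$, which proves the claim.

The lifetimes are dominated by geometric variables of mean $n$, and those of a single sequence sum to at most $2T$. So with probability $0.99$, the order of updates is such that for all $t$ and $k$,
$$\max_{t'}G(t,t')\le\frac{C\ln n}n,\qquad\sum_{t'}G(t,t')^2\le\frac{CT}{n^2},\qquad\sum_{t'\text{ updating }k}G(t,t')\le\frac{CT}{n^2}.$$
Condition on such an order. By (6), up to negligible error, $\phi\cdot\xi_t^0$ is the final value of a martingale with total variance at most $C|\phi|^2\eta^2\ell/w$ and increments at most $C|\phi|\sqrt w\ln n/n$. We apply Freedman's inequality twice, using $n\ge w^2$ and a large constant $C'$.

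- For a unit vector $\phi$, the value exceeds $C'\eta\sqrt\ell$ with probability at most $6^{-qw}$. We take a union bound over a $1/2$-net of size $5^{qw}$.
- For $\phi=\phi_{v,b}$, the value exceeds $C'\eta\ell$ in absolute value with probability at most $L^{-2}$. We take a union bound over all windows and a grid of $b$ of mesh $1/n$.

So whp, $|\xi'_t|\le C\eta\sqrt\ell$ and $|\phi_{v,b}\cdot\xi'_t|\le C\eta\ell$ for all $t,v,b$.

Next, $\xi''_t=\sum_ka_k(e(m_k)-\mu)$ with $a_k\ge0$. Comparing recursions gives $\sum_ka_k\le b$ and $a_k\le CT/n^2\le C\eta^2\ell/w$. The vectors $e(m_k)-\mu$ have pairwise inner products $o(w)$, so
$$|\xi''_t|^2\le C\eta^2\ell b+o(b^2w).$$
Cauchy–Schwarz now gives $|\phi_{v,b}\cdot\xi''_t|\le C\eta(\ell+bw)$. Changing the choice of $i$ alters these quantities by $o(1)$.

Together with Step 4, this bounds the probability of (iii) by $1/10$ for small $\eta$. The guided chain therefore reaches $z$ with probability at least $1/2$.

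**Step 6: removing the guide.** The relative entropy of a guided step with respect to a step of the sampler is at most the $\chi^2$-divergence of the reweighting (5), which is at most $2\lambda^2\sum_{j,a}1/\theta_j(a)$. By (7) and the chain rule, the relative entropy of the whole run is at most $C\lambda^2wT\le C\ell/\eta^2$. By data processing, an event of guided probability at least $1/2$ has probability at least $\frac14\exp(-2C\ell/\eta^2)$ for the sampler. □

### 2.4 The Nucleation Barrier

From now on the windows are disjoint. Let $\mathcal D$ be the sampler's prior, under which the columns of $\theta$ are independent $\mathrm{Dirichlet}(B/q,\dots,B/q)$. To *start from the prior*, draw $\theta_0\sim\mathcal D$, and choose each initial window with probability proportional to its weight under $\theta_0$.

**Theorem 2.** *Fix $q$, $\gamma>0$ and $\rho\in(0,1)$. Let the windows be disjoint, and suppose that*
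$$\mu_j(a)\ge\gamma,\qquad|\hat\mu|^2=(\rho+o(1))(q-1)w,\qquad w\ge\ell^{100},\qquad w^3\le n\le L^{o(1)}.$$
*Write $B=(q-1)w/(2\tau\ell)$. Start the sampler from the prior, and let $T_z$ be the time of its first visit to $z$. The following hold in probability, over the data and the run.*

*(a) If $\tau\in(0,1)$ is fixed, then $\ln T_z/\ln L\to\kappa$, with $\kappa$ as in (1).*

*(b) If $\tau\to0$ and $B\le\sqrt n$, then $\ln T_z/\ln L\to\infty$.*

We prove the lower bounds here and the upper bound in the next two sections. Take $\alpha=(1-\tau)/2$ in case (a) and $\alpha=1/2$ in case (b).

**The data.** Whp, for all distinct windows $v,v'$,
$$\langle\hat v,\hat v'\rangle=|\hat\mu|^2\mathbf 1_{\{v,v'\text{ sites}\}}+O(\sqrt{w\ell}),\qquad\langle\hat v,\hat\mu\rangle=|\hat\mu|^2\mathbf 1_{\{v\text{ site}\}}+O(\sqrt{w\ell}).\tag{8}$$
Also whp, all frequencies of letters and pairs of letters among the sites are within $n^{-0.4}=o(1/w)$ of their means. So for every array $h$,
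$$\sum_i\langle h,\hat m_i-\hat\mu\rangle^2\le Cn|h|^2.\tag{9}$$

**The prior.** For a profile $\theta$, write $h=\theta-u$. By [MA17] and Hölder's inequality,
$$\mathbb E_{\mathcal D}\,e^{\langle h,\phi\rangle}\le e^{C|\phi|^2/B}.\tag{10}$$
Both $|h|^2$ and $\sum_j(qh_j(v_j))^2$, for any fixed word $v$, are sums of $w$ independent sub-exponential terms of scale $O(1/B)$. Both have mean $2\tau\ell+o(1)$. By Bernstein's inequality and a Taylor expansion, except with probability $\exp(-w^{1/3})$,
$$\|h\|_\infty\le w^{-1/4},\qquad\big||h|^2-2\tau\ell\big|\le1,\qquad|s_\theta(m_i)-\langle h,\hat m_i\rangle+\tau\ell|\le1\ \text{ for all }i.\tag{11}$$
If $\|h\|_\infty=o(1)$ and $|h|^2\le(2\tau+o(1))\ell$, then $I(\theta)\le(\tau+o(1))\ell$, so $\theta$ is diffuse.

Let $R_i=W_\theta(m_i)/L$, and let $Y_i$ be the total background weight of sequence $i$ divided by $L$. For exponents $p_i\ge0$ with bounded sum,
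$$\ln\mathbb E_{\mathcal D}\prod_iR_i^{p_i}=\frac{|\sum_ip_i\hat m_i|^2}{2B}-(1+\tau)\ell\sum_ip_i+o(1).\tag{12}$$
This is the Dirichlet moment formula, expanded in each column using $\ln\Gamma(y+p)-\ln\Gamma(y)=p\ln y+p(p-1)/2y+O(y^{-2})$. The total error is $O(w/B^2)$.

Let $p[y]$ be the vector with $\lfloor y\rfloor$ ones, then one entry $\{y\}$, then zeros. By (8), when $p$ is any rearrangement of $p[y]$, the right side of (12) is $-F(y)\ell+o(\ell)$.

**The posterior.** Consider the unnormalized measure $\mathcal D(d\theta)\prod_i(W_\theta(v_i)/L)$ on pairs $(\theta,x)$. Let $\pi$ be its $x$-marginal. The sampler resamples one coordinate of $x$ from its conditional law under $\pi$ [Liu94], so it is reversible for $\pi$. The $\theta$-marginal is
$$M(d\theta)=\mathcal D(d\theta)\prod_i(Y_i+R_i).$$
Given $\theta$, the coordinates of $x$ are independent. Given $x$, the columns of $\theta$ are Dirichlet with mean
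$$\bar\theta(x)=\Big(\sum_ke(v_k)+Bu\Big)\Big/(n+B).$$

Call two profiles *close* if their entries differ by $O(n^{-0.4})$. Close profiles with entries bounded below give each word the same score up to $o(1)$. Given any $x$, the profile $\theta$ is close to $\bar\theta(x)$ with probability at least $1/2$, by [MA17].

When $\theta_0$ is diffuse, Proposition 1(b) gives $\prod_i(Y_i+R_i)\ge1/2$. On that event the law of the initial state is at most $2\pi$, and so the same holds at all later times. Hence for any set $E$ of alignments,
$$\Pr[\text{the chain visits }E\text{ before time }t]\le2t\,\pi(E)+o(1).\tag{13}$$
Whp, $\theta_0$ gives no window weight above $L^{1-2\delta}$, by Proposition 1(a) for the background and Markov's inequality for the sites. Proposition 1(b) and Hoeffding's inequality then show that whp the initial $\bar\theta$ is close to $\theta_0$.

**Proposition 3.** *In both cases of Theorem 2, for each fixed $y\ge0$, whp $T_z\ge L^{F(y)-o(1)}$.*

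*Proof.* Let $k=\lfloor y\rfloor$, and fix $\nu\in(0,\delta)$. Let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the $R_i$ in order. Stop the chain when $\bar\theta$ first has an entry below $1/2q$ or has $R_{(k+1)}\ge L^{-\nu}$. Whp this does not happen at time $0$. It happens by time $T_z$, because $\bar\theta(z)$ is close to $\mu$, under which every site has score at least $cw$.

Each step before the stop changes scores by $o(1)$. So every profile close to the final $\bar\theta$ lies in the set $E$ on which $R_{(k+1)}\le3L^{-\nu}$ and one of the following holds:

1. some entry is below $2/(3q)$;
2. $R_{(k+1)}\ge L^{-\nu}/3$.

The possible stopping states thus have $\pi$-mass at most $2M(E)$.

The set $E$ does not depend on the background, and $\mathbb EY_i\le1$. Averaging over the background gives
$$\mathbb E\,M(E)\le\int_E\prod_i(1+R_i)\,d\mathcal D\le2\int_E\prod_{i\le k}(1+R_{(i)})\,d\mathcal D.$$
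We sum over the at most $n^{k+1}$ choices of the top $k+1$ indices. The first alternative has prior probability at most $e^{-cB}$. By Cauchy–Schwarz and (12), it contributes $L^{-\omega(1)}$. Under the second, the integrand is at most $L^{O(\nu)}R_{(1)}\cdots R_{(k)}R_{(k+1)}^{\{y\}}$. By (12), it contributes $L^{-F(y)+O(\nu)+o(1)}$. Now apply Markov's inequality and (13), and let $\nu\to0$. □

This gives the lower bound in (a). It also gives (b), since there $F(k)\to k$ for every fixed $k$.

### 2.5 Crossing the Barrier

Now let $\tau$ be fixed, and put $K=\ell^{12}$. Given $\theta$, sequence $i$ selects its site with probability $p_i(\theta)=R_i/(Y_i+R_i)$. Let $N(\theta)=\sum_ip_i(\theta)$. We show that $N(\bar\theta)$ exceeds $K$ within $L^{\kappa+o(1)}$ steps.

For $r\in\{1,2,3\}$, call $\theta$ *$r$-good* if:

- **(G1)** the bounds in (11), and the bounds $|\langle h,\hat m_i\rangle|\le\ell^9$ for all $i$, hold with their right sides multiplied by $r$;
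- **(G2)** at most $K^2$ sequences, called *exceptional*, have a background window of weight above $rL^{1-2\delta}$.

For $r\le2$, a profile close to an $r$-good profile is $(r+1)$-good. Let $\Omega$ be the set of alignments for which $\bar\theta$ is $2$-good and $N(\bar\theta)\le K$. Whp the chain starts in $\Omega$.

**Proposition 4.** *Whp, if the chain leaves $\Omega$ within $L^{\kappa+1}$ steps, then at its first exit $\bar\theta$ is $2$-good and $N(\bar\theta)>K$.*

*Proof.* At any other kind of exit, all profiles close to $\bar\theta$ lie in the set $E$ of profiles that are $3$-good, are not $1$-good, and have $N\le2K$. By (13), it suffices to show that $\mathbb E\,M(E)=L^{-\omega(1)}$, averaging over the background.

For $\theta\in E$, the set $S=\{i:R_i>Y_i\}$ has at most $4K$ elements. Let $S'$ be a disjoint set of the same size. Using $R_i\le Y_i$ on $S'$, and then (G1),
$$\prod_i(Y_i+R_i)\le e^{O(K)}\prod_{S}R_i\prod_{i\notin S}Y_i\le e^{O(K)}e^{\langle h,\phi\rangle}\prod_{S'}Y_i^2\prod_{i\notin S\cup S'}Y_i,$$
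where $\phi=\sum_S\hat m_i-\sum_{S'}\hat m_i$.

We sum this bound over the $n^{O(K)}$ choices of $S,S'$. For fixed $\theta$ satisfying (G1), the $Y_i$ are independent, with $\mathbb EY_i\le1$ and $\mathbb EY_i^2\le1+e^{|h|^2}/L\le L^2$. By (8), $|\phi|^2=O(Kw)$, so (10) gives $\mathbb E_{\mathcal D}e^{2\langle h,\phi\rangle}\le L^{O(K)}$.

Failure of (G1) for $r=1$ has prior probability at most $\exp(-c\ell^{17})$. By Cauchy–Schwarz, it contributes at most $L^{O(K)}\exp(-c\ell^{17})$.

Failure of (G2) for $r=1$ requires at least $K^2/2$ exceptional sequences outside $S\cup S'$. By Proposition 1(a), $\mathbb E[Y_i\mathbf 1_{\{i\text{ exceptional}\}}]\le2L^{-\delta}$. So this case contributes at most $L^{O(K)}(2nL^{-\delta})^{K^2/2}$. Both contributions are $L^{-\omega(1)}$. □

**Proposition 5.** *Whp the chain leaves $\Omega$ within $L^{\kappa+o(1)}$ steps.*

*Proof.* From each $3$-good profile we build a path along which the density of $M$ never falls more than a factor $L^{\kappa+o(1)}$ below its starting value. The paths use only $n^{O(1)}$ translations, so they have low congestion. We then convert them into an eigenvalue bound.

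**Translations.** For an array $g$ with zero column sums, define $\theta\oplus g$ by $(\theta\oplus g)_j(a)\propto\theta_j(a)e^{qg_j(a)}$. This is a translation in logarithmic coordinates. In these coordinates, the log-density of $M$ is, up to a constant,
$$V(\theta)=\frac Bq\sum_{j,a}\ln\theta_j(a)+\sum_i\ln(Y_i+R_i).$$
Let $\psi=\sum_j\ln\sum_a\theta_j(a)e^{qg_j(a)}$. The translation changes the first term of $V$ by $-B\psi$, and it changes the score of $v$ by $\langle g,\hat v\rangle-\psi$.

Let $\theta$ be $3$-good. By (9), $\langle h,\hat\mu\rangle=O(\ell^9)$. We only use $g$ for which $Bg$ is a combination of $\hat\mu$ and boundedly many $\hat m_i$, with coefficients $O(\ell^8)$. For such $g$, the profile $\theta\oplus g$ is diffuse, and
$$\psi=\langle h,g\rangle+\big(\tfrac12+O(w^{-1/4})\big)|g|^2,\qquad B\psi=\tfrac B2\big(|h+g|^2-|h|^2\big)+o(1).$$
By (8), background scores change by $O(\ell^{10}/\sqrt w)=o(K^{-2})$. In a non-exceptional sequence, $Y_i$ is negligibly far from $1$ both before and after, by Proposition 1(b). Therefore
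$$\sum_i|\ln Y_i(\theta\oplus g)-\ln Y_i(\theta)|=o(1).\tag{14}$$

**The paths.** We move $g$ from $0$ to a point where $\langle h+g,\hat\mu\rangle\ge3\ell$, while keeping
$$V(\theta\oplus g)\ge V(\theta)-(\kappa+o(1))\ell.\tag{15}$$
Put $k_0=\lceil3/(\tau\rho)\rceil$. There are two cases.

*Case 1: $N(\theta)\ge k_0$.* Take $g=t\hat\mu/B$, and increase $t$ from $0$ until the goal is met. Then $t=O(\ell^8)$ and $B\psi\le3t\ell$, and every site score rises by at least $\tau\rho t\ell$. Apply Jensen's inequality to $\ln(Y_i+R_i)$ with weights $1-p_i(\theta)$ and $p_i(\theta)$. Together with (14), this gives
$$V(\theta\oplus g)-V(\theta)\ge-3t\ell+N(\theta)\tau\rho t\ell-o(1)\ge-o(1).$$

*Case 2: $N(\theta)<k_0$.* Renumber the sequences so that $R_i>Y_i$ exactly for $i\le k$, where $k\le2k_0$, and so that sequences $k+1,\dots,2k_0$ are not exceptional. For $y\in[k,2k_0]$, define
$$\Phi_y(h')=-\tfrac B2|h'|^2+\sum_ip[y]_i\big(\langle h',\hat m_i\rangle-(1+\tau)\ell\big).$$
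At $\theta$, we have $\sum_i\ln(Y_i+R_i)\le\sum_{i\le k}\ln R_i+\sum_{i>k}\ln Y_i+O(1)$. At $\theta\oplus g$, we use $Y_i+R_i\ge R_i^{p[y]_i}Y_i^{1-p[y]_i}$. By (G1) and (14), for every such $y$,
$$V(\theta\oplus g)-V(\theta)\ge\Phi_y(h+g)-\Phi_k(h)-O(1).$$
Let $h_\perp$ be the part of $h$ orthogonal to $\hat m_1,\dots,\hat m_{2k_0}$. Among arrays with this orthogonal part, the concave function $\Phi_y$ is maximized at $h_y=h_\perp+\sum_ip[y]_i\hat m_i/B$. Its value there is $-\frac B2|h_\perp|^2-F(y)\ell+o(\ell)$. We move $h+g$ in three stages.

1. Go straight from $h$ to $h_k$. By concavity, $\Phi_k$ does not decrease.
2. Follow $h_y$ from $y=k$ to $y=2k_0$. The loss is $(F(y)-F(k))\ell+o(\ell)$. If $F(k)\ge0$, this is at most $(\kappa+o(1))\ell$. If $F(k)<0$, then $\tau\rho k>1$, so $F$ decreases beyond $k$ and the loss is at most $o(\ell)$.
3. Move in the direction $\hat\mu$ until the goal is met. By (8) and the choice of $k_0$, $\Phi_{2k_0}$ increases.

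By (8) and $\rho<1$, the Gram matrix of $\hat m_1,\dots,\hat m_{2k_0}$ has least eigenvalue at least $cw$. So all coefficients of $Bg$ are $O(\ell^8)$, as required. This proves (15).

At the end of either path, (9) shows that at least $2n/3$ sequences have $R_i\ge L$ and $Y_i\le2$. Given that profile, whp at least half the windows of $x$ are sites. Then $\langle\bar\theta(x)-u,\hat\mu\rangle\ge cw$ by (8), so $x\notin\Omega$.

Finally, round the coefficients of $Bg$ to multiples of $n^{-2}$, and traverse each path in steps of that size. Rounding changes $V$ by $o(1)$. The conditional laws of $x$ at consecutive points have likelihood ratio $1+o(1)$. Each path has $n^{O(1)}$ steps, and all translations used belong to one set $\mathcal G$ of size $n^{O(1)}$.

**The eigenvalue bound.** Let $f$ be a function on alignments that vanishes outside $\Omega$. Write $\bar f(\theta)=\mathbb E[f\mid\theta]$ and $D(\theta)=\operatorname{Var}(f\mid\theta)$.

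By Cauchy–Schwarz, $\bar f$ changes by at most $\sqrt D$ along each step of a path. At the last point, $\Omega$ has probability at most $1/2$, so $\bar f^2\le D$ there. With (15), every $3$-good $\theta$ satisfies
$$\bar f(\theta)^2e^{V(\theta)}\le L^{\kappa+o(1)}\sum_{g\in\mathcal G}D(\theta\oplus g)\,e^{V(\theta\oplus g)}.$$
Given $x\in\Omega$, the profile $\theta$ is $3$-good with probability at least $1/2$. Integrating, and using the translation invariance of Lebesgue measure, we get
$$\tfrac12\|f\|_\pi^2\le\int_{3\text{-good}}(\bar f^2+D)\,dM\le L^{\kappa+o(1)}\int D\,dM.$$

Let $P$ be the transition matrix. The coordinates of $x$ are independent given $\theta$, so the Efron–Stein inequality bounds $D(\theta)$ by $\sum_i\mathbb E[\operatorname{Var}(f\mid\theta,x_{-i})\mid\theta]$. Dropping $\theta$ from the conditioning can only increase the average variance. Therefore
$$\int D\,dM\le\sum_i\sum_x\pi(x)\operatorname{Var}(f\mid x_{-i})=n\,(f,f-Pf)_\pi.$$
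The matrix $P$ is an average of orthogonal projections, so it is positive semidefinite. Its restriction to $\Omega$ thus has norm at most $1-L^{-\kappa-o(1)}$. The chain stays in $\Omega$ for $t$ steps with probability at most $2\pi(\Omega)(1-L^{-\kappa-o(1)})^t+o(1)$. Since $\pi(\Omega)\le q^{nw}=\exp(L^{o(1)})$, the claim follows. □

### 2.6 From the Nucleus to the Motif

**Proposition 6.** *From any state at which $\bar\theta$ is $2$-good and $N(\bar\theta)>K$, the chain reaches $z$ within $n^2$ steps whp.*

*Proof.* First the scores of all sites rise, while the profile barely moves. Then the sites take over the alignment. Count time from the given state. Write $s_t(v)$ and $N_t$ for the values at $\bar\theta_t$, and keep the set of exceptional sequences fixed.

**Raising the site scores.** Put $U=3\ell^9$, so that all site scores start in $[-U,U]$. Let $Q_t=(w/n^2)\sum_{t'<t}N_{t'}$. This stage ends when $c_1Q_t\ge2U$, for a small constant $c_1$. We show that whp the following hold throughout it:
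$$|\bar\theta_t-\bar\theta_0|\le1/\ell,\qquad s_t(v)\le\max\{s_0(v),0\}+2\ \text{ for background }v,\qquad N_t\ge e^{-6}K.\tag{16}$$
Stop the chain at the end of the stage or at the first failure of (16). This takes at most $T_1=O(n^2/(w\ell^3))$ steps.

Before the stop, Proposition 1(b) applies to background choices in non-exceptional sequences. The removed word has mean $\bar\theta+(B/n)h$, where now $h=\bar\theta-u$. The $n$ leave-one-out profiles sum to $n\bar\theta-Bh/(n-1+B)$. Hence
$$n(n+B)\,\mathbb E\,\Delta\bar\theta=-Bh+\sum_{v'}p(v')\,(e(v')-\bar\theta),\tag{17}$$
with entrywise error $O((N_t+K^2+B)/n)$. Here $v'$ ranges over the sites and over the background windows of exceptional sequences, and $p(v')$ is the probability of choosing $v'$ when its sequence is updated.

The total drift of $\bar\theta$ therefore has norm
$$O\big(U/\sqrt w+T_1(K^2\sqrt w+B\sqrt\ell)/n^2\big)=o(1/\ell).$$
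Its martingale part has mean square $O(wT_1/n^2)=O(\ell^{-3})$. By Doob's inequality, whp the first condition of (16) holds at the stop.

The gradient of $s_t(v)$ is $\phi=e(v)/\bar\theta$. Since $|h|^2=O(\ell)$,
$$\phi\cdot h=s_t(v)+O(\ell),\qquad\phi\cdot(e(v')-\bar\theta)=\langle\hat v,\hat v'\rangle+O(\sqrt{w\ell}).$$
The second-order term of a step is $O(w/n^2)$. So (8) and (17) give
$$n(n+B)\,\mathbb E\,\Delta s_t(v)=-Bs_t(v)+(1+o(1))N_t|\hat\mu|^2\mathbf 1_{\{v\text{ site}\}}+O\big(N_t\sqrt{w\ell}+w\big).\tag{18}$$

An increment of $s_t(v)$ is $O(\sqrt{w\ell}/n)$, unless the step updates the sequence of $v$ or inserts or removes a site. In those cases it is $O(w/n)$. The expected number of site insertions before the stop is $O(Un/w)$, and removals exceed insertions by at most $n$. So the special steps contribute a conditional variance that is bounded, uniformly in $v$, by a quantity of mean $O(w^2/n)$. Whp this quantity is at most $\ell^{-2}$.

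Freedman's inequality now shows that whp, for all windows $v$ and all $t'<t$, the martingale part of $s_t(v)-s_{t'}(v)$ has absolute value at most
$$1+C\ell^2w(t-t')/n^2.\tag{19}$$

For background $v$, apply (18) and (19) on an interval where $s_t(v)\ge0$. The score rises by at most
$$1+O\big(U\sqrt{\ell/w}+\ell^2wT_1/n^2\big)=1+o(1),$$
which gives the second condition of (16).

For a site, apply them on an interval where $s_t(m_i)\le U$. The term $N_t|\hat\mu|^2\ge cw\ell^{12}$ dominates both $BU=O(w\ell^8)$ and $\ell^2w$. So, for small $c_1$,
$$s_t(m_i)\ge\min\{s_0(m_i)+c_1Q_t,\ U\}-2.$$
In particular, each $R_i$ falls by a factor of at most $e^2$. Each $Y_i$ starts above $1/2$, so it rises by a factor of at most $3e^2$. This gives the third condition of (16). Whp the stage therefore runs to its end, at which point every site has score at least $U-2$.

**Taking over.** Let $\theta^*$ be the current value of $\bar\theta$. In each non-exceptional sequence, the site's score now leads all others by at least $3\ell$.

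Along the segment $(1-b)\theta^*+b\mu$, the lead of any site over any background window has derivative
$$\sum_{j,a}\hat\mu_j(a)^2/\theta_j^b(a)+O(\sqrt{w\ell})\ge cw.$$
Indeed, this holds for $\theta^*=u$ by (2), and replacing $u$ by $\theta^*$ changes the derivative by $O(\|\theta^*-u\|_1)=O(\sqrt{w\ell})$.

As long as all non-exceptional updates choose sites, whp $\bar\theta$ is close to $(1-b)\theta^*+b\mu$, where $b$ is the fraction of sequences updated so far. This follows from Hoeffding's inequality for sampling without replacement, since sequences are first updated in a uniformly random order. The leads therefore persist, and each such update chooses the site except with probability $1/L$.

Once $b\ge1/2$, the lead is at least $cw/2-O(\sqrt{w\ell})$ in every sequence, exceptional or not. So whp the chain reaches $z$ in $O(n\ln n)$ further steps. □

Propositions 4, 5 and 6 show that $T_z\le L^{\kappa+o(1)}$ whp. This completes the proof of Theorem 2.

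## 3 Further Work

Theorem 1 uses restarts, and we have not determined its exponent. We do not know whether a single run suffices when $B$ is constant. The profile can then drift past $\ln L$ nats of information, where Proposition 1 no longer applies.

Theorem 2 is proved only for disjoint windows, long motifs, and a start from the prior. With sliding windows we expect the same exponent for reaching a slightly shifted copy of $z$. A proof would have to handle competition between nuclei at different shifts.

Both theorems assume a uniform independent background, exactly one site per sequence, and $n$ between a power of $w$ and $L^{o(1)}$. It would be useful to cover $n$ comparable to $w$, and to find the exponent when $w=\Theta(\ln L)$, since these are the sizes most often met in practice.
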